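Claude

*Autonomous unpublished manuscript*

UDC 517.9

# THE SHARP RATE IN ROCKAFELLAR'S THEOREM ON CYCLICALLY MONOTONE OPERATORS

We prove that the resolvent of a maximal monotone and $n$-cyclically monotone operator in a Hilbert space differs from the proximal mapping of a convex functional by at most $C\|z-z_0\|/n$, where $z_0$ is any prescribed point and $C$ is an absolute constant. A nonexpansive mapping whose circulation per unit area is at most $\kappa\le 1/2$ differs from a nonexpansive potential mapping by at most $C\kappa\ln(1/\kappa)\|z-z_0\|$. The first order is optimal already in the plane, and the second in infinite dimension. We also treat approximation in the Hausdorff metric and give an application to the inertial proximal point algorithm.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\Gamma_0(H)$ is the set of proper lower semicontinuous convex functionals on $H$. We write $J_A=(I+A)^{-1}$ for the resolvent of a maximal monotone operator $A$, and $\operatorname{prox}_\varphi=J_{\partial\varphi}$.

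To find a common minimizer of convex functionals $\varphi_0,\dots,\varphi_N$, Nguyen Buong [1] proposed the iteration

$$c\Big(\sum_{j=0}^N\alpha^jA_j(z_{k+1})+\alpha^{N+1}z_{k+1}\Big)+z_{k+1}-z_k\ni\gamma(z_k-z_{k-1}),\tag{1.1}$$

in which the parameters and the operators vary with $k$. The operators $A_j$ are maximal monotone and need not be subdifferentials. They are required to satisfy

$$\rho\big(A_j(x),\partial\varphi_j(x)\big)\le h\,g(\|x\|),\tag{1.2}$$

where $\rho$ is the Hausdorff metric, $h$ is small and $g$ is bounded on bounded sets. The same work applies the method to common fixed points of nonexpansive mappings that are *potential*, that is, gradients of functionals.

Both hypotheses involve a functional, although the algorithm sees only operators. This leads to the following question. *Which properties of an operator itself force it to be close to the subdifferential of a convex functional, and how close?*

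The exact case is classical. An operator $A$ is called $n$-cyclically monotone if

$$\sum_{i=1}^n\langle a_i,x_{i+1}-x_i\rangle\le0\qquad\text{whenever } a_i\in A(x_i),\quad x_{n+1}=x_1.\tag{1.3}$$

R. T. Rockafellar [2] proved that a maximal monotone operator is a subdifferential if and only if (1.3) holds for every $n$. J. J. Moreau [3] proved that the proximal mappings are the nonexpansive gradients of convex functionals. Equivalently, the nonexpansive potential mappings are the mappings $2\operatorname{prox}_\varphi-I$. Surveys are given in [4, 5].

For a fixed $n$, E. Asplund [6] showed that a matrix satisfies (1.3) exactly when its numerical range lies in the sector $|\arg\zeta|\le\pi/n$. Such a matrix differs from its symmetric part by at most $\|A\|\sin(\pi/n)$. Nonlinear $n$-cyclically monotone operators were studied by S. Bartz et al. [7], and decompositions into a subdifferential and a remainder in [6, 8]. We know of no earlier nonlinear counterpart of the linear estimate. There is no symmetric part to take, and the functional obtained by integrating the operator along rays need not be convex. The analogous question for Moreau's theorem arises in imaging, where the denoisers used in place of gradient mappings generally have nonsymmetric Jacobians [9].

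In Section 2 we show that the rate $1/n$ holds for the resolvents of all maximal monotone, $n$-cyclically monotone operators, with a constant independent of the dimension. We then find the sharp dimension-free modulus in Moreau's theorem, which contains a logarithm. We also show that in infinite dimension (1.3) and boundedness of the operator do not give (1.2) with a small error, however large $n$ is. In Section 3 we obtain (1.2) with $h=O(1/n)$ for Lipschitz operators, and an accelerated rate for (1.1) with fixed parameters and sufficiently large $n$.

Several ideas come from elsewhere. Duality with stationary Markov chains was used by K. Ball [10] to extend Lipschitz maps, and running a chain in both directions of time appears in [11]. The chains in those works are reversible, while ours need not be. Lemma 2.1 ends with Rockafellar's construction [2] and an estimate of Brøndsted–Rockafellar type [12]. One step of Lemma 2.3 is suggested by the Fitzpatrick function [13]. The logarithm in Lemma 2.4 is that of triangular truncation [14].

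Standard facts on monotone operators are taken from [15]. The symbols $C_0,C_1,\dots$ and $c_0,c_1,\dots$ denote positive absolute constants.

## 2. Main results

For a continuous mapping $F$ put

$$\int_{[z,z']}F=\int_0^1\langle F(z+t(z'-z)),z'-z\rangle\,dt.$$

Let $\operatorname{curl}F$ be the least $\kappa$ such that the integral of $F$ around every triangle is at most $\kappa$ times its area in absolute value. For continuously differentiable $F$, Green's formula gives $\operatorname{curl}F=\sup_z\|F'(z)-F'(z)^*\|$.

**Theorem 2.1.** *Let $n\ge3$, let $A$ be maximal monotone and $n$-cyclically monotone in $H$, and let $z_0\in H$. Then there is $\varphi\in\Gamma_0(H)$ such that*

$$\|J_Az-\operatorname{prox}_\varphi z\|\le\frac{C_0}{n}\,\|z-z_0\|\qquad\forall z\in H.\tag{2.1}$$

*If $\dim H\ge2$, the factor $C_0/n$ cannot be replaced by a number smaller than $\frac12\tan\frac{\pi}{2n}$.*

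**Proof.** Let $G$ be the graph of $A$. We denote its points by $p=(x,a)$ and put $|p|^2=\|x\|^2+\|a\|^2$. Set $J=J_A$ and $Y=I-J=J_{A^{-1}}$. Both mappings are monotone and nonexpansive. By Minty's theorem, $z\mapsto(Jz,Yz)$ maps $H$ onto $G$, with inverse $(x,a)\mapsto x+a$. Monotonicity gives

$$|p-p'|\le\|(x+a)-(x'+a')\|\qquad\forall p,p'\in G.\tag{2.2}$$

After translating $G$, we may assume that $z_0=0$ and $o=(0,0)\in G$.

By a *chain* we mean a stationary Markov chain $p_i=(x_i,a_i)$, $i\in\mathbb Z$, with finitely many states, all in $G$. Fix $K=2^l$ with an integer $l\ge1$. For a chain, put

$$v_i=\mathbb E(x_{i+1}-x_i\mid p_i),\qquad w_i=\mathbb E(a_{i-1}-a_i\mid p_i),$$

$$U=K\,\mathbb E\big(\|v_0\|^2+\|w_0\|^2\big)+\frac1K\,\mathbb E|p_0|^2,\qquad \mu_k=\frac1k\,\mathbb E\langle a_0,x_k-x_0\rangle .$$

We need three lemmas. The first two do not use (1.3).

**Lemma 2.1.** *Let $\delta\ge1/K$, and suppose that $\mu_1\le\delta U$ for every chain. Then there is $\varphi\in\Gamma_0(H)$ with $\|Jz-\operatorname{prox}_\varphi z\|\le7\delta\|z\|$ for all $z$.*

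*Proof.* Take a finite set $G_0\subset G$. The possible laws of $(p_0,p_1)$ for chains in $G_0$ are the probability measures on $G_0\times G_0$ with equal marginals. They form a compact convex set. For functions $\xi,\beta:G_0\to H$ write $\xi_i=\xi(p_i)$, $\beta_i=\beta(p_i)$, and consider

$$\mathcal L=\mathbb E\Big[\langle a_0+\beta_0,x_1-x_0\rangle+\langle\xi_1,a_0-a_1\rangle+\frac{\|\xi_0\|^2+\|\beta_0\|^2}{4\delta K}-\frac\delta K|p_0|^2\Big].$$

This is affine in the law and convex in $(\xi,\beta)$. For a fixed law its minimum equals $\mu_1-\delta U\le0$ and is attained at $\beta_0=-2\delta Kv_0$, $\xi_0=-2\delta Kw_0$. These minimizers can all be taken in one finite-dimensional ball. By the minimax theorem, a single pair $(\xi,\beta)$ gives $\mathcal L\le0$ for all laws.

The law concentrated at $(p,p)$ yields

$$\|\xi(p)\|^2+\|\beta(p)\|^2\le4\delta^2|p|^2.\tag{2.3}$$

The uniform law on the edges of a cycle yields

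$$\sum_i\big[\langle a_i+\beta_i,x_{i+1}-x_i\rangle+\langle a_i,\xi_{i+1}-\xi_i\rangle\big]\le\frac\delta K\sum_i|p_i|^2.\tag{2.4}$$

The balls (2.3) are weakly compact and the conditions (2.4) are weakly closed. By Tychonoff's theorem, there are $\xi,\beta$ on all of $G$ that satisfy (2.3) at every point and (2.4) on every finite cycle.

Put $\tilde x=x+\xi(p)$, $\tilde a=a+\beta(p)$ and $\eta=5\delta^2|p|^2$. On a cycle we have $\sum\langle\beta_i,\xi_{i+1}-\xi_i\rangle\le\sum(\|\beta_i\|^2+\|\xi_i\|^2)$. Hence (2.3), (2.4) and $\delta/K\le\delta^2$ give

$$\sum_i\big[\langle\tilde a_i,\tilde x_{i+1}-\tilde x_i\rangle-\eta_i\big]\le0.$$

Define $\varphi(y)$ as the supremum of $\sum_{i=0}^k[\langle\tilde a_i,\tilde x_{i+1}-\tilde x_i\rangle-\eta_i]$ over all finite sequences $p_0=o,p_1,\dots,p_k$ in $G$, with $\tilde x_{k+1}=y$. It is a supremum of continuous affine functionals, and $\varphi(0)\le0$ because $\xi(o)=0$. Thus $\varphi\in\Gamma_0(H)$. Appending $p$ to a sequence shows that

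$$\varphi(y)\ge\varphi(\tilde x)+\langle\tilde a,y-\tilde x\rangle-\eta\qquad\forall y\in H.$$

Take $y=\operatorname{prox}_\varphi(\tilde x+\tilde a)$ and add the subgradient inequality for $\tilde x+\tilde a-y\in\partial\varphi(y)$. We get $\|y-\tilde x\|^2\le\eta$. Therefore, for $z=x+a$,

$$\|\operatorname{prox}_\varphi z-x\|\le\|\xi(p)+\beta(p)\|+\sqrt\eta+\|\xi(p)\|\le3\sqrt5\,\delta|p|\le7\delta\|z\|.$$

The lemma is proved.

It remains to estimate $\mu_1$. By stationarity and the Markov property, used in both directions of time,

$$\mathbb E\|x_k-x_0\|^2=-2\sum_{i=0}^{k-1}\mathbb E\langle x_0,v_i\rangle,\qquad \mathbb E\|a_k-a_0\|^2=-2\sum_{i=1}^{k}\mathbb E\langle a_k,w_i\rangle .$$

Consequently,

$$\mathbb E|p_k-p_0|^2\le kU.\tag{2.5}$$

Since $\mathbb E\|v_i\|^2\le U/K$, it also follows that

$$\mu_1-\mu_k=\frac1k\sum_{i=0}^{k-1}\mathbb E\langle a_i-a_0,v_i\rangle\le\sqrt{k/K}\;U.\tag{2.6}$$

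For $p,p'\in G$ define

$$\Lambda(p,p')=\int_{[x+a,\,x'+a]}Y+\int_{[x'+a,\,x'+a']}Y-\frac{\|a'\|^2-\|a\|^2}{2},$$

$$D(p,p')=\Lambda(p,p')-\langle a,x'-x\rangle .$$

Monotonicity of $Y$ shows that the first integral is at least $\langle a,x'-x\rangle$. Monotonicity of $J=I-Y$, together with $J(x'+a')=x'$, shows that the second is at least $(\|a'\|^2-\|a\|^2)/2$. Hence $D\ge0$. For a chain put

$$\lambda_k=\frac1k\,\mathbb E\Lambda(p_0,p_k),\qquad d_k=\frac1k\,\mathbb ED(p_0,p_k)=\lambda_k-\mu_k\ge0.$$

For any three points of $G$ put

$$\omega(p_0,p_1,p_2)=\Lambda(p_0,p_1)+\Lambda(p_1,p_2)-\Lambda(p_0,p_2),\qquad s^2=|p_1-p_0|^2+|p_2-p_1|^2.$$

Stationarity gives

$$2k(\lambda_k-\lambda_{2k})=\mathbb E\,\omega(p_0,p_k,p_{2k}),\qquad K\lambda_K=\mathbb E\,\omega(o,p_0,p_K).\tag{2.7}$$

**Lemma 2.2.** *If $\operatorname{curl}J\le\kappa$, then $|\omega(p_0,p_1,p_2)|\le\kappa s^2$. Moreover, for every chain,*

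$$|\lambda_K|\le2\kappa U,\qquad|\lambda_k|\le\kappa(l+2)U\quad(k=1,2,4,\dots,K).\tag{2.8}$$

*Proof.* Consider the following subsets of $H\times H$:

$$\Sigma_1=\operatorname{conv}\{x_0,x_1,x_2\}\times\{a_0\},\quad\Sigma_2=[x_1,x_2]\times[a_0,a_1],\quad\Sigma_3=\{x_2\}\times\operatorname{conv}\{a_0,a_1,a_2\}.$$

Write $z_{ij}=x_i+a_j$. The map $(x,a)\mapsto x+a$ takes these sets to the triangle $z_{00}z_{10}z_{20}$, the parallelogram $z_{10}z_{11}z_{21}z_{20}$ and the triangle $z_{20}z_{21}z_{22}$. By the definition of $\Lambda$, the number $\omega$ is the sum of the integrals of $Y$ around these three figures. Their total area is at most $s^2$, and the integrals of $Y$ and $J$ around a closed curve are opposite. This proves the first assertion.

Now (2.5), (2.7) and $\mathbb E|p_0|^2\le KU$ give $|\lambda_k-\lambda_{2k}|\le\kappa U$ and $|\lambda_K|\le2\kappa U$. Summing gives (2.8). The lemma is proved.

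The next lemma will remove the factor $l+2$.

**Lemma 2.3.** *Let $A$ satisfy* (1.3), *and put $\varepsilon=6/n$. Then $\operatorname{curl}J\le2\varepsilon$ and*

$$|\omega(p_0,p_1,p_2)|\le9\varepsilon s^{3/2}\big(\bar D+16\varepsilon s^2\big)^{1/4},\tag{2.9}$$

*where $\bar D=D(p_0,p_1)+D(p_1,p_2)+D(p_0,p_2)$.*

*Proof.* Property (1.3) is preserved by sums and by inversion, so it holds for $J$ and $Y$. Let $F$ be one of these two mappings. For $z,u_1,u_2\in H$, the plane field

$$f_i(t_1,t_2)=\langle F(z+t_1u_1+t_2u_2),u_i\rangle,\qquad i=1,2,$$

is Lipschitz and satisfies (1.3). Its Jacobian matrix $M$ exists almost everywhere and also satisfies (1.3). Testing $M$ on a regular $n$-gon with both orientations, we obtain

$$|M_{21}-M_{12}|\le\tan(\pi/n)\,(M_{11}+M_{22}).$$

Apply this to $\Delta M\Delta$, where $\Delta=\operatorname{diag}(t,1/t)$, and take the infimum over $t>0$. Since $\tan(\pi/n)\le\varepsilon$,

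$$|\partial_1f_2-\partial_2f_1|\le2\varepsilon\sqrt{\partial_1f_1\,\partial_2f_2},\qquad0\le\partial_if_i\le\|u_i\|^2.\tag{2.10}$$

For orthonormal $u_1,u_2$, Green's formula now gives $\operatorname{curl}J\le2\varepsilon$.

Put $e^2=\bar D+16\varepsilon s^2$. We claim that

$$\|J(x+a)-x\|=\|Y(x+a)-a\|\le e\qquad\forall(x,a)\in\Sigma_1\cup\Sigma_2\cup\Sigma_3.\tag{2.11}$$

Let $q=(y,b)=(J(x+a),Y(x+a))$. Then $x-y=b-a$, and $|q-p_i|\le2s$ for $i=0,1,2$ by (2.2). With $q$ fixed, the function $(x',a')\mapsto\langle x'-y,b-a'\rangle$ is affine in each variable. Its value $\|x-y\|^2$ at $(x,a)$ is therefore at most its value at some vertex $(x_i,a_j)$ of the set containing $(x,a)$. Every such vertex has $j\le i$.

If $j=i$, that value is nonpositive by monotonicity. If $j<i$, the definitions and Lemma 2.2 give

$$\langle x_i-y,b-a_j\rangle=\omega(p_j,q,p_i)+D(p_j,p_i)-D(p_j,q)-D(q,p_i)\le16\varepsilon s^2+\bar D.$$

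This proves (2.11).

Parametrize the two triangles by $0\le t_2\le t_1\le1$ and the parallelogram by the unit square. For $\Sigma_1,\Sigma_2,\Sigma_3$ take $(u_1,u_2)$ equal, respectively, to

$$(x_1-x_0,\ x_2-x_1),\qquad(a_1-a_0,\ x_2-x_1),\qquad(a_1-a_0,\ a_2-a_1).$$

Use $F=Y$ in the first two cases and $F=J$ in the third. By (2.11), for fixed $t_1$ the values of $F$ stay within $e$ of one vector. Hence $\iint\partial_2f_2\le2es$. By (2.10), Green's formula and the Cauchy–Schwarz inequality, the integral around each figure is at most $2\varepsilon s\sqrt{2es}$ in absolute value. Adding the three bounds gives (2.9). The lemma is proved.

We return to the theorem. Choose $l$ so that $n\le K<2n$, and consider a chain with $\mu_1>0$. From (2.6) and (2.8), for $k=1,2,4,\dots,K$,

$$d_k\le\lambda_k+(\mu_1-\mu_k)\le\big(2\varepsilon(l+2)+\sqrt{k/K}\big)U.$$

Insert (2.9) into (2.7), and use Hölder's inequality and (2.5). For $k=1,2,4,\dots,K/2$ we get

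$$|\lambda_k-\lambda_{2k}|\le9\varepsilon U^{3/4}(d_k+d_{2k}+16\varepsilon U)^{1/4}\le9\varepsilon U\big(4\varepsilon(l+6)+3\sqrt{k/K}\big)^{1/4}.$$

Summing over these $k$ and using $|\lambda_K|\le4\varepsilon U$, we find

$$\mu_1\le\lambda_1\le\varepsilon U\Big[4+9l\big(4\varepsilon(l+6)\big)^{1/4}+9\cdot3^{1/4}\sum_{i\ge1}2^{-i/8}\Big].$$

The bracket is bounded by an absolute constant, because $\varepsilon=6/n$ and $l<\log_2(2n)$. Thus $\mu_1\le C_1U/n$ with some $C_1\ge1$. The same inequality is trivial when $\mu_1\le0$. Lemma 2.1 with $\delta=C_1/n$ gives (2.1).

For the last assertion, identify a plane in $H$ with $\mathbb C$. Let $A$ be multiplication by $e^{i\pi/n}$ on this plane, as in [6], and zero on its orthogonal complement. In terms of the discrete Fourier coefficients $\hat x_k$ of the projected cycle, the sum (1.3) equals

$$n\sum_k|\hat x_k|^2\Big(\cos\frac{(2k-1)\pi}{n}-\cos\frac\pi n\Big)\le0.$$

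On the plane, $J_A$ is multiplication by $\frac12-\frac i2\tan\frac\pi{2n}$. Its integral around the unit circle has absolute value $\pi\tan\frac\pi{2n}$, while that of any proximal mapping is zero. So the two mappings differ by at least $\frac12\tan\frac\pi{2n}$ at some point of the circle.

The theorem is proved.

**Theorem 2.2.** *Let $0<\kappa\le1/2$.*

(i) *If $T:H\to H$ is nonexpansive, $\operatorname{curl}T\le\kappa$ and $z_0\in H$, then there is a nonexpansive potential mapping $T_0$ such that*

$$\|Tz-T_0z\|\le C_2\,\kappa\ln(1/\kappa)\,\|z-z_0\|\qquad\forall z\in H.$$

(ii) *If $\dim H=\infty$, then there is a nonexpansive $T:H\to H$ with $\operatorname{curl}T\le\kappa$ such that every nonexpansive potential mapping $T_0$ satisfies*

$$\sup_{\|z\|\le1}\|Tz-T_0z\|\ge c_0\,\kappa\ln(1/\kappa).$$

**Proof.** (i) The mapping $J=(I+T)/2$ is the resolvent of a maximal monotone operator, and $\operatorname{curl}J\le\kappa$. Translate the graph as before and take $l=\lceil\log_2(1/\kappa)\rceil$. By Lemma 2.2, $\mu_1\le\lambda_1\le\kappa(l+2)U$ for every chain. Apply Lemma 2.1 with $\delta=\kappa(l+2)$ and put $T_0=2\operatorname{prox}_\varphi-I$.

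For (ii) we need an example. Write $\ell_m=1+\frac12+\dots+\frac1m$ and $\ell_0=0$.

**Lemma 2.4.** *There are absolute constants $L$ and $c_1$ with the following property. For every sufficiently large $m$ there are a compact convex set $Q\subset\mathbb R^{3m}$ containing $0$ and a polynomial mapping $F$ with $F(0)=0$ such that:*

(a) *on $Q$ we have $\|F(w)\|\le L$, $\ \|w\|+\|F(w)\|\le2m$ and $\|F'(w)-F'(w)^*\|\le4\pi/(m\ell_m)$;*

(b) *$F$ is monotone on $Q$, and $n$-cyclically monotone on $Q$ for $n\le\ell_m/(32\pi)$;*

(c) *if $H\supset\mathbb R^{3m}$ and $\varphi\in\Gamma_0(H)$, then some point $(w,F(w))$, $w\in Q$, is at distance at least $c_1$ from the graph of $\partial\varphi$.*

*Proof.* Let $W$ be the $m\times m$ matrix with $W_{tj}=1/(t-j)$ for $t\ne j$ and $W_{tt}=0$. It is skew-symmetric, and $\|W\|\le\pi$ by Hilbert's inequality [16]. Put $\tau=1/\ell_m$ and

$$\vartheta_t(x)=\tau\sum_jW_{tj}x_j^2,\qquad t=1,\dots,m.$$

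For $x\in[-1,1]^m$ we have

$$|\vartheta_t|\le1,\qquad\|\vartheta'\|\le2\pi\tau,\qquad\|\vartheta_t''\|\le2\tau,\qquad\sum_t\vartheta_tx_t^2=0.\tag{2.12}$$

On $Q_0=\{(x,y,u)\in(\mathbb R^m)^3: x\in[-1,1]^m,\ \|y\|\le1,\ \|u\|\le1\}$ define

$$r_t=u_tx_ty_t+\tfrac12y_t^2,\qquad f=\tfrac98\|x\|^2+\tfrac18\|y\|^2+100\|u\|^2+\sum_t(2+\vartheta_t)r_t,$$

$$F_0=\nabla f+\big((\vartheta_tx_t)_{t=1}^m,\,0,\,0\big).$$

Let $X=\operatorname{diag}(x_t)$. The derivative $F_0'$ is the sum of a block diagonal matrix and the remainder

$$r'^*\vartheta'+\vartheta'^*r'+\sum_tr_t\vartheta_t''+X\vartheta'.$$

The remainder has norm at most $50\tau$, since $\|r'\|\le3$ and $\sum|r_t|\le3/2$. The block for the variables $(x_t,y_t,u_t)$ has the quadratic form

$$\tfrac14(h_1^2+h_2^2)+200h_3^2+(2+\vartheta_t)\big(h_1^2+2u_th_1h_2+h_2^2+2h_3(y_th_1+x_th_2)\big).$$

This is at least

$$\tfrac14(h_1^2+h_2^2)+200h_3^2-6|h_3|(|h_1|+|h_2|)\ge\tfrac18\|h\|^2.$$

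So, for large $m$, the mapping $F_0$ is strongly monotone on $Q_0$ with constant $1/16$ and Lipschitz with an absolute constant. Moreover, $F_0'-F_0'^*=4\tau XWX$ acts only in the variables $x$ and has norm at most $4\pi\tau$.

A closed $n$-gon with sides $\Delta_i=w_{i+1}-w_i$ bounds a fan of triangles of total area at most $\frac14(\sum\|\Delta_i\|)^2\le\frac n4\sum\|\Delta_i\|^2$. Hence, in $Q_0$,

$$\sum_i\langle F_0(w_i),\Delta_i\rangle\le\oint F_0-\frac1{32}\sum_i\|\Delta_i\|^2\le\Big(\pi\tau n-\frac1{32}\Big)\sum_i\|\Delta_i\|^2.$$

Now let $M(x,y,u)=(x/\sqrt m,y,u)$, $\ Q=M^{-1}Q_0$ and $F(w)=MF_0(Mw)$. This change preserves monotonicity, property (1.3) and line integrals, which proves (b). The $x$-component of $F_0$ has norm $O(\sqrt m)$, and the other two components have norm $O(1)$. Also $\|w\|^2\le m^2+2$ on $Q$. This proves (a). We take $L$ large enough to be also a Lipschitz constant of $F_0$, and hence of $F$.

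To prove (c), take independent uniform signs $\sigma_1,\dots,\sigma_m$ and put $x^t=\sigma_1e_1+\dots+\sigma_te_t$, where $e_t$ are the coordinate vectors. Form a random closed path in $Q_0$ by making, for $t=1,\dots,m$, the moves

$$(x^{t-1},0,0)\to(x^{t-1},0,e_t)\Rightarrow(x^t,-\sigma_te_t,e_t)\to(x^t,0,e_t)\to(x^t,0,0),$$

followed by $(x^m,0,0)\to0$. Call the moves $\Rightarrow$ *jumps* and the others *segments*.

The integrals of $F_0$ over the three segments of stage $t$ are $100$, $\ \frac78+\frac12\tau\ell_{t-1}$ and $-100$. By the last identity in (2.12), the integral over the final segment is $-\frac98m$. Since $\sum_{t=1}^m\ell_{t-1}=m\ell_m-m$, the total is $m/4-m\tau/2$, which exceeds $m/5$ for large $m$.

Transfer the path to $Q$. There it has $3m$ segments of length $1$ and one of length $m$. Divide them into steps of length $1/\nu$, where $\nu=\lceil20L\rceil$, and leave the jumps undivided. We obtain a random cycle $(w_i)$ with $(4\nu+1)m$ steps.

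Replacing the integrals over the segments by left Riemann sums changes the total by at most $2mL/\nu\le m/10$. The jump of stage $t$ is $\sigma_t$ times a fixed vector, and its starting point is independent of $\sigma_t$. Therefore

$$\mathbb E\sum_i\langle F(w_i),w_{i+1}-w_i\rangle\ge m/10.\tag{2.13}$$

Suppose that for every $w\in Q$ there are $\xi(w),\beta(w)$ of norm at most $\delta$ with $F(w)+\beta(w)\in\partial\varphi(w+\xi(w))$. Cyclic monotonicity of $\partial\varphi$ shows that the sum in (2.13) is at most

$$-\sum_i\langle\beta_i,w_{i+1}-w_i\rangle+\sum_i\langle F(w_{i+1})-F(w_i),\xi_{i+1}\rangle-\sum_i\langle\beta_i,\xi_{i+1}-\xi_i\rangle .$$

In the first sum the jumps again have mean zero, and the segments have total length $4m$. In the second sum, $F$ changes by at most $\sqrt2L$ across a jump, because a jump has length $\sqrt2$ in $Q_0$. Taking expectations and dividing by $m$, we get

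$$\tfrac1{10}\le4\delta+6L\delta+2(4\nu+1)\delta^2.$$

Thus $\delta$ exceeds a positive absolute constant. The lemma is proved.

(ii) Let $\iota_Q$ be the indicator functional of $Q$. The sum of a continuous monotone mapping on $Q$ and $\partial\iota_Q$ is maximal monotone [17]. Put $B=F+\partial\iota_Q$ and $T_1=2J_B-I$.

Let $z$ run around a triangle and let $w=J_Bz$. The vector $z-w-F(w)$ is normal to $Q$ at $w$, so it is orthogonal to the velocity of $w$ almost everywhere. Hence

$$\oint\langle w,dz\rangle=-\oint\langle z,dw\rangle=-\oint\langle F(w),dw\rangle .$$

The mapping $J_B$ is nonexpansive and has values in $Q$. Stokes' formula for this Lipschitz mapping and (a) therefore give $\operatorname{curl}T_1\le8\pi/(m\ell_m)$. Extend $T_1$ to $H$ by the identity on the orthogonal complement of $\mathbb R^{3m}$. The bound remains true.

Let $T_0=2\operatorname{prox}_\varphi-I$ be any nonexpansive potential mapping. Take $w$ from (c) and put $z=w+F(w)$. Then $\|z\|\le2m$ and

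$$\|T_1z-T_0z\|=2\|w-\operatorname{prox}_\varphi z\|\ge c_1.$$

So $Tz=T_1(2mz)/(2m)$ has the same curl and is at distance at least $c_1/(2m)$ on the unit ball from every nonexpansive potential mapping.

For small $\kappa$, choose the least $m$ with $m\ell_m\ge8\pi/\kappa$. Then $1/m\ge\kappa\ell_{m-1}/(16\pi)$ and $\ell_{m-1}\ge\ln m\ge\frac12\ln(1/\kappa)$, as required. For the remaining $\kappa$, use one fixed example and decrease $c_0$.

The theorem is proved.

The same example shows that resolvents cannot be replaced in Theorem 2.1 by the operators themselves, even when these are bounded.

**Theorem 2.3.** *Let $\dim H=\infty$. For every $n\ge3$ there is a maximal monotone, $n$-cyclically monotone operator $A$ with domain $H$ and range in the unit ball such that*

$$\sup_{\|x\|\le1}\rho\big(A(x),\partial\varphi(x)\big)\ge c_2\qquad\forall\varphi\in\Gamma_0(H).$$

*Here the distance to the empty set is infinite.*

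**Proof.** Take a large $m$ with $\ell_m\ge32\pi n$, and let $B$ be as above. Let $V$ be the closed ball of radius $L$ centered at $0$ in $\mathbb R^{3m}$, and put $\tilde B=(B^{-1}+\partial\iota_V)^{-1}$.

The domain of $B^{-1}$ contains $0\in\operatorname{int}V$, so $\tilde B$ is maximal monotone [17]. It satisfies (1.3) by (b). Its range lies in $V$, so its domain is the whole space. Moreover, $F(w)\in\tilde B(w)$ for $w\in Q$.

Put $A(x)=L^{-1}\tilde B(2mPx)$, where $P$ is the orthogonal projection onto $\mathbb R^{3m}$. Applying (c) to the functional $w\mapsto2mL\,\varphi(w/(2m))$ gives the assertion with $c_2=c_1/L$.

The theorem is proved.

## 3. Applications

We first show that (1.3) does imply (1.2) for Lipschitz operators.

**Theorem 3.1.** *Let $A:H\to H$ be Lipschitz with constant $L$ and $n$-cyclically monotone, $n\ge3$, and let $x_0\in H$. Then there is a continuously differentiable convex functional $\varphi$ such that*

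$$\|A(x)-\nabla\varphi(x)\|\le\frac{11C_0L}{n}\,\|x-x_0\|\qquad\forall x\in H.$$

**Proof.** We may assume that $L=1$, $x_0=0$ and $A(0)=0$. Put $\delta=C_0/n$. If $\delta>1/4$, take $\varphi=0$. Otherwise, since $A$ is maximal monotone, we can take the functional $\psi$ given by Theorem 2.1 for $z_0=0$. It satisfies $0\in\partial\psi(0)$.

Let $b\in\partial\psi(y)$ and $y'=J_A(y+b)$. Since $y=\operatorname{prox}_\psi(y+b)$,

$$\|b-A(y)\|=\|y'+A(y')-y-A(y)\|\le2\delta\|y+b\|\le2\delta\big(2\|y\|+\|b-A(y)\|\big).$$

Hence $\|b-A(y)\|\le8\delta\|y\|$ and $\|b\|\le3\|y\|$.

Let $\varphi$ be the Moreau envelope of $\psi$ with parameter $\delta$. Then $b=\nabla\varphi(x)$ belongs to $\partial\psi(y)$ for $y=x-\delta b$, and $\|y\|\le\|x\|$. Consequently,

$$\|b-A(x)\|\le8\delta\|y\|+\delta\|b\|\le11\delta\|x\|.$$

The theorem is proved.

Suppose that $A_0,\dots,A_N$ satisfy the assumptions of Theorem 3.1 and have a common zero $x_0$. Then they satisfy (1.2), with $h=11C_0L/n$ and $g(t)=t+\|x_0\|$, for convex functionals that have $x_0$ as a common minimizer.

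Similarly, let $T_0,\dots,T_N$ be nonexpansive mappings of $H$ with a common fixed point $x_0$ and $\operatorname{curl}T_j\le\kappa$, $0<\kappa\le1/2$. By Theorem 2.2, the same conclusion holds for the operators $I-T_j$ with $h=C_2\kappa\ln(1/\kappa)$. In both cases the chosen solution is preserved exactly. We do not claim this for the whole solution set.

Because the error in (2.1) vanishes linearly at $z_0$, it can be absorbed in linear convergence estimates. We use this for (1.1) with fixed parameters and inertia close to $1$. No continuity of the operators is required.

**Theorem 3.2.** *Let $A_0,\dots,A_N$ be maximal monotone, $n$-cyclically monotone operators with domain $H$, $n\ge3$. For $0<\alpha\le1$ put*

$$\mu=\alpha^{N+1},\qquad q=\sqrt{\frac{\mu}{1+\mu}},\qquad\gamma=\frac{1-q}{1+q},\qquad c=1,$$

*and let $x_\alpha$ be the zero of $\sum_j\alpha^jA_j+\mu I$. If $n\ge6C_0/q^2$ and $z_1=z_0$, then the sequence* (1.1) *satisfies*

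$$\|z_k-x_\alpha\|\le\frac{\sqrt2}{q}\Big(1-\frac q4\Big)^{k-1}\|z_0-x_\alpha\|,\qquad k\ge1.$$

**Proof.** The operator $A=(1+\mu)^{-1}\sum_j\alpha^jA_j$ is maximal monotone and satisfies (1.3). The iteration reads

$$z_{k+1}=J_A\Big(\frac{y_k}{1+\mu}\Big),\qquad y_k=z_k+\gamma(z_k-z_{k-1}).$$

Apply Theorem 2.1 at the point $x_\alpha/(1+\mu)$. By Moreau's theorem, $y\mapsto y-\operatorname{prox}_\varphi(y/(1+\mu))$ is the gradient of a functional $f$. This functional is strongly convex with constant $q^2$, its gradient is nonexpansive, and its minimizer is $x_\alpha$. Move the origin to $x_\alpha$ and normalize $f(0)=0$. For $z^+=y_k-\nabla f(y_k)$, estimate (2.1) gives

$$\|z_{k+1}-z^+\|\le\frac{C_0}{n}\|y_k\|.\tag{3.1}$$

Thus (1.1) is an inexact form of Yu. Nesterov's method [18]. We use the usual Lyapunov functional for that method; related error models are discussed in [19]. Put

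$$\mathcal E(z,z')=f(z)+\tfrac12\|z-(1-q)z'\|^2,\qquad\mathcal E_k=\mathcal E(z_k,z_{k-1}),\qquad qv_k=z_k-(1-q)z_{k-1}.$$

Then $y_k=(z_k+qv_k)/(1+q)$, and $\|z_k\|$, $\|v_k\|$, $\|y_k\|$ are all at most $\sqrt{2\mathcal E_k}/q$. Set

$$u=(1-q)(y_k-z_k)+qy_k=q\big((1-q)v_k+qy_k\big).$$

The descent inequality, strong convexity and convexity of the squared norm give, respectively,

$$\mathcal E(z^+,z_k)\le f(y_k)-\langle\nabla f(y_k),u\rangle+\tfrac12\|u\|^2,$$

$$f(y_k)-\langle\nabla f(y_k),u\rangle\le(1-q)f(z_k)-\tfrac12q^3\|y_k\|^2,$$

$$\|u\|^2\le(1-q)q^2\|v_k\|^2+q^3\|y_k\|^2.$$

Hence $\mathcal E(z^+,z_k)\le(1-q)\mathcal E_k$.

Since $\|\nabla f\|^2\le2f$, the function $\sqrt{\mathcal E}$ is Lipschitz with constant $1$ in its first argument. By (3.1),

$$\sqrt{\mathcal E_{k+1}}\le\Big(1-\frac q2+\frac{\sqrt2\,C_0}{nq}\Big)\sqrt{\mathcal E_k}\le\Big(1-\frac q4\Big)\sqrt{\mathcal E_k}.$$

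Finally, $\mathcal E_1\le\|z_0\|^2$, which gives the stated bound.

The theorem is proved.

**Remark.** Monotonicity alone is not enough in Theorem 3.2. Let $N=0$ and $H=\mathbb C$, and let $A_0$ be multiplication by $i/2$. The characteristic polynomial of (1.1) is $(1+\mu+i/2)t^2-(1+\gamma)t+\gamma$. One of its roots tends to $1-i$ as $\alpha\to0$, and neither root equals $1$. So for small $\alpha$ the iteration diverges from every $z_0=z_1\ne0$.

---

1. *Nguyen Buong.* Regularization inertial proximal point algorithm for unconstrained vector convex optimization problems // Ukr. Mat. Zh. – 2008. – **60**, № 9.
2. *Rockafellar R. T.* Characterization of the subdifferentials of convex functions // Pacif. J. Math. – 1966. – **17**. – P. 497–510.
3. *Moreau J. J.* Proximité et dualité dans un espace hilbertien // Bull. Soc. Math. France. – 1965. – **93**. – P. 273–299.
4. *Combettes P. L.* Monotone operator theory in convex optimization // Math. Program. – 2018. – **170**. – P. 177–206.
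5. *De Pascale L., Kausamo A., Wyczesany K.* 60 years of cyclic monotonicity: a survey. – arXiv:2308.07682.
6. *Asplund E.* A monotone convergence theorem for sequences of nonlinear mappings // Proc. Symp. Pure Math. – 1970. – **18**, Pt 1. – P. 1–9.
7. *Bartz S., Bauschke H. H., Borwein J. M., Reich S., Wang X.* Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative // Nonlinear Anal. – 2007. – **66**. – P. 1198–1223.
8. *Borwein J. M., Wiersma H.* Asplund decomposition of monotone operators // SIAM J. Optim. – 2007. – **18**. – P. 946–960.
9. *Reehorst E. T., Schniter P.* Regularization by denoising: clarifications and new interpretations // IEEE Trans. Comput. Imaging. – 2019. – **5**. – P. 52–67.
10. *Ball K.* Markov chains, Riesz transforms and Lipschitz maps // Geom. and Funct. Anal. – 1992. – **2**. – P. 137–172.
11. *Naor A., Peres Y., Schramm O., Sheffield S.* Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces // Duke Math. J. – 2006. – **134**. – P. 165–197.
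12. *Brøndsted A., Rockafellar R. T.* On the subdifferentiability of convex functions // Proc. Amer. Math. Soc. – 1965. – **16**. – P. 605–611.
13. *Fitzpatrick S.* Representing monotone operators by convex functions // Proc. Centre Math. Anal. Austral. Nat. Univ. – 1988. – **20**. – P. 59–65.
14. *Kwapień S., Pełczyński A.* The main triangle projection in matrix spaces and its applications // Stud. Math. – 1970. – **34**. – P. 43–68.
15. *Bauschke H. H., Combettes P. L.* Convex analysis and monotone operator theory in Hilbert spaces. – 2nd ed. – Cham: Springer, 2017.
16. *Hardy G. H., Littlewood J. E., Pólya G.* Inequalities. – 2nd ed. – Cambridge: Cambridge Univ. Press, 1952.
17. *Rockafellar R. T.* On the maximality of sums of nonlinear monotone operators // Trans. Amer. Math. Soc. – 1970. – **149**. – P. 75–88.
18. *Nesterov Yu.* Introductory lectures on convex optimization. – Boston: Kluwer, 2004.
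19. *Vasin A., Gasnikov A., Dvurechensky P., Spokoiny V.* Accelerated gradient methods with absolute and relative noise in the gradient. – arXiv:2102.02921.
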